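# Almost Every Bisection Is a Local Minimum: A Freezing Threshold for Cheeger Cut Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$-relaxation of the Cheeger cut problem is exact but non-convex, and its local minima have a combinatorial classification. This paper asks what fraction of all cuts are local minima. We show that the answer undergoes a phase transition on row-normalized $k$-nearest neighbor graphs of $n$ random points. The threshold is $k\asymp(\log n)^{3/2}$ for two-dimensional data and $k\asymp\log n$ in higher dimensions. Below it, almost no cut is a critical point. Above it, almost every cut is a critical point and almost every bisection is a strict local minimum. For even $n$, the steepest descent algorithm and the inverse power method then converge from a random vector to the median cut of that vector, which is independent of the data. We also show that, on arbitrary regular graphs, a single isoperimetric constant decides whether this happens, up to a factor $(\log n)^{3/2}$.

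## 1 Introduction

Balanced graph cuts are a standard way to divide data into two groups. For a vertex set $V=\{1,\dots,n\}$ with symmetric weights $w_{ij}\ge0$, write $\mathrm{Cut}(S)=\sum_{i\in S,\,j\notin S}w_{ij}$. The Cheeger cut problem is

$$\text{Minimize}\quad \mathcal C(S)=\frac{\mathrm{Cut}(S)}{\min(|S|,|S^c|)}\qquad\text{over }\emptyset\ne S\subsetneq V. \tag{1}$$

It has the same optimal value as its $\ell_1$-relaxation [21, 12],

$$\text{Minimize}\quad E(f)=\frac{T(f)}{B(f)}=\frac{\frac12\sum_{i,j}w_{ij}|f_i-f_j|}{\sum_i|f_i-\mathrm{med}(f)|}\qquad\text{over non-constant }f. \tag{2}$$

Bresson, Laurent, Uminsky and von Brecht [3] proved convergence results for a steepest descent (SD) algorithm and for the inverse power method (IPM) of [12]. They also classified the local minima of (2). In particular, a cut is a local minimum exactly when none of its subsets or supersets has smaller Cheeger ratio. The usual precaution against such minima is to restart from several random points.

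We ask how many cuts pass this test, and how likely a random start is to escape them. On nearest neighbor graphs we determine, up to a constant factor, the degree at which the fraction of locally minimal bisections passes from $o(1)$ to $1-o(1)$. Above this degree the number of strict local minima is asymptotically the largest that any connected graph can have. A random start is then *frozen*, in the sense that the algorithms return the bisection they were given. On a general $k$-regular graph, freezing is governed by an inequality of the form $\mathrm{Cut}(U)\gtrsim k\sqrt{|U|}$.

Work since [3] has developed the spectral theory of the critical points [5, 8] and further descent methods [6]. Global minimizers of (1) are known to converge to continuum cuts, both on proximity graphs [11] and on nearest neighbor graphs [10]. The degree condition in [11] comes from optimal matching [16], and the same scale turns out to be the true threshold for freezing. We know of no earlier count of the local minima of (2) on such graphs. The closest phenomenon appears in [15], where every nearly balanced partition of a very high-dimensional Gaussian mixture is a fixed point of Lloyd's algorithm. Our result holds in fixed dimension, and each cut must beat exponentially many competitors. Inequalities of the type in Lemma 1 underlie flow-based cut improvement [1]. Related inequalities for unusually large bisections of random regular graphs appear in [13].

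Section 2 introduces rigid cuts and shows that a rigid bisection attracts every function having it as median cut. Section 3 expresses rigidity as a discrepancy estimate. Section 4 proves the threshold for nearest neighbor graphs (Theorem 2), and Section 5 treats regular graphs (Theorem 3). The last section gives examples and describes the scope of the results.

We now fix notation. A *cut* is a nonempty proper subset $S\subset V$, and a *bisection* is a cut with $|S|=n/2$. Statements about bisections assume that $n$ is even. We write $\chi_S$ for the indicator of $S$, put $\sigma=\chi_S-\chi_{S^c}$, and set $u(U)=\sum_{i\in U}u_i$ for any vector $u$. The median is the $\lceil n/2\rceil$-th smallest entry. Both algorithms act on
$$\mathcal S_0=\{f:\|f\|_2=1,\ \mathrm{med}(f)=0\}.$$
For $f\in\mathcal S_0$ we have $\partial B(f)=\{v\in\mathrm{sign}(f):v(V)=0\}$. The *default subgradient* is the one that is constant on $\{f=0\}$. Given $f^t$, each algorithm picks $v\in\partial B(f^t)$ and computes $h$ as in Table 1. It then subtracts the median and normalizes to obtain $f^{t+1}$.

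**Table 1:** One step of each algorithm.

| SD with step $\tau>0$ | IPM |
|---|---|
| $h$ minimizes $T(u)+\frac{E(f^t)}{2\tau}\Vert u-f^t-\tau v\Vert_2^2$ over $\mathbb R^n$. | $h$ minimizes $T(u)-E(f^t)\langle u,v\rangle$ over $\Vert u\Vert_2\le1$. If the minimum is $0$, then $h=f^t$. |

A function $f$ is *critical* if $E(f)v\in\partial T(f)$ for some $v\in\partial B(f)$. Every local minimum is critical [3]. Strictness of a local minimum is understood in $\mathcal S_0$. We call a cut critical, or a local minimum, when its indicator is one. These properties are unchanged by complementation.

**Definition 1** (Rigid Cuts). *A cut $S$ is **rigid** if, for both $X=S$ and $X=S^c$,*
$$\frac{\mathrm{Cut}(U)}{|U|}>\frac{\mathrm{Cut}(X)}{|X|}\qquad\text{for all }\emptyset\neq U\subsetneq X.$$

Probabilistic statements are for $n$ sufficiently large. The positive constants $c,C$ depend only on the fixed parameters of the model and may change from line to line.

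## 2 Rigid Cuts and Their Basins of Attraction

This section is deterministic. We first relate rigidity to criticality, and then follow the algorithms from an arbitrary function whose median cut is rigid.

### 2.1 Critical Points

Since $T$ is a seminorm, $p\in\partial T(f)$ means that $\langle p,f\rangle=T(f)$ and $\langle p,u\rangle\le T(u)$ for all $u$.

**Lemma 1** (Rigidity and Criticality). *Let $S$ be a cut with $|S|\le n/2$. Put $\lambda=\mathcal C(S)$ and $v=\chi_S-\frac{|S|}{|S^c|}\chi_{S^c}$.*

1. *If $S$ is rigid then $T(u)\ge\lambda\langle u,v\rangle$ for all $u$, and equality forces $u$ to be constant on $S$ and on $S^c$. In particular $S$ is critical. On a connected graph, both algorithms with the default subgradient leave its normalized indicator fixed.*
2. *If $S$ is critical then $\mathrm{Cut}(U)\ge\lambda\,\sigma(U)$ for all $U\subset V$.*

*Proof.* (1.) Put $\lambda'=\mathrm{Cut}(S)/|S^c|$. Submodularity gives $\mathrm{Cut}(U)+\mathrm{Cut}(S)\ge\mathrm{Cut}(U\cap S)+\mathrm{Cut}(S^c\setminus U)$, and so
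$$\mathrm{Cut}(U)-\lambda v(U)\ge\big[\mathrm{Cut}(U\cap S)-\lambda|U\cap S|\big]+\big[\mathrm{Cut}(S^c\setminus U)-\lambda'|S^c\setminus U|\big].$$
The right side is nonnegative, and it is positive if $U$ splits $S$ or $S^c$. Since $v(V)=0$, integrating the left side over the level sets $U=\{u>s\}$ gives $T(u)-\lambda\langle u,v\rangle$. This proves the inequality and its equality condition.

It follows that $\lambda v\in\partial T(\chi_S)$. As $v$ is the default subgradient, both steps in Table 1 return $h=f^t$.

(2.) Any $v'\in\partial B(\chi_S)$ equals $1$ on $S$ and is at least $-1$ elsewhere, so $v'\ge\sigma$. If $\lambda v'\in\partial T(\chi_S)$, then $\mathrm{Cut}(U)\ge\lambda v'(U)\ge\lambda\sigma(U)$. □

### 2.2 Convergence to the Median Cut

For a bisection $S$, let $K_S=\{f:\min_Sf>\max_{S^c}f\}$ and $f_S=\chi_S/\|\chi_S\|_2$. The open cones $K_S$ partition $\mathbb R^n$ up to a null set.

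**Theorem 1** (Basin of a Rigid Bisection). *Let $S$ be a rigid bisection of a connected graph. Then $f_S$ is a strict local minimum of $E$. From any $f^0\in K_S\cap\mathcal S_0$, the IPM reaches $f_S$ in one step and stays there. For every $\tau>0$, the SD iterates stay in $K_S$ and converge to $f_S$.*

*Proof.* On $K_S$ we have $B(f)=\langle f,\sigma\rangle$ and $\partial B(f)=\{\sigma\}$. By Lemma 1, $f_S$ is the unique minimizer of $E$ on $K_S\cap\mathcal S_0$, with value $\lambda=\mathcal C(S)$. Note also that $T(\sigma)=\lambda n$.

For the IPM we may assume $E(f^0)>\lambda$. If $\|u\|_2\le1$, then
$$T(u)-E(f^0)\langle u,\sigma\rangle\ge-(E(f^0)-\lambda)\langle u,\sigma\rangle\ge-(E(f^0)-\lambda)\sqrt n.$$
Equality holds throughout exactly when $u=\sigma/\sqrt n$. Thus $f^1=f_S$, which is fixed by Lemma 1.

For SD, take $f\in K_S\cap\mathcal S_0$ and $\theta=\tau/E(f)$. Then $h=\Pi(f+\tau\sigma)$, where $\Pi(g)$ minimizes $\theta T(u)+\frac12\|u-g\|_2^2$. The map $\Pi$ preserves order. Indeed, if $g\le g'$, replacing $\Pi(g),\Pi(g')$ by their pointwise minimum and maximum does not increase the sum of the two objectives, and minimizers are unique.

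Put $\beta=\tau-\theta\lambda\ge0$. If $\phi\in K_S$ is constant on $S$ and on $S^c$, then $\lambda\sigma\in\partial T(\phi+\beta\sigma)$. Hence $\Pi(\phi+\tau\sigma)=\phi+\beta\sigma$, which is the usual shrinkage of a nonlinear eigenvector [2]. Let $\underline f$ and $\overline f$ be obtained by replacing $f$, on each of $S$ and $S^c$, by its minimum and its maximum there. Both lie in $K_S$, so
$$\underline f+\beta\sigma\le h\le\overline f+\beta\sigma.$$
Thus the gap $\min_S-\max_{S^c}$ does not decrease from $f$ to $h$, and the oscillations on $S$ and on $S^c$ do not increase.

The ratio of the larger oscillation to the gap is unaffected by normalization, so it is nonincreasing along the iteration. The iterates therefore remain in a compact subset of $K_S\cap\mathcal S_0$. Every accumulation point $f^*$ is critical by [3, Theorem 2], so $E(f^*)\sigma\in\partial T(f^*)$. Testing against $\sigma$ gives $E(f^*)n\le T(\sigma)=\lambda n$. Hence $f^*=f_S$. □

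**Lemma 2** (Largest Possible Count). *On any connected graph, $E$ has at most $\binom n{\lfloor n/2\rfloor}$ strict local minima.*

*Proof.* Strict local minima are binary by [3, Theorem 4]. If $S\subsetneq S'$, then $T$ and $B$ are affine on the segment from $\chi_S$ to $\chi_{S'}$. Thus $E$ is monotone there, and the endpoints cannot both be strict local minima. The strict local minima form an antichain, and Sperner's theorem applies. □

## 3 Properties of Random Cuts

The graphs in the rest of the paper belong to the following class.

**Definition 2** (Row-Normalized Graphs). *Fix $\Lambda>1$. A graph is **row-normalized of degree $k$** if $w=(A+A^{\mathsf T})/2$, where $A_{ii}=0$ and $0\le A_{ij}\le\Lambda$, every row of $A$ sums to $k$, and every column sums to at most $\Lambda k$.*

Write $A(X,U)=\sum_{i\in X,\,j\in U}A_{ij}$. For a cut $S$ define
$$\xi=A^{\mathsf T}\sigma,\qquad Y_i=\chi_S(i)\,\xi_i,\qquad\bar\xi=Y(V)/|S|,\qquad b=Y-\bar\xi\chi_S.$$
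The vector $b$ is supported on $S$, has sum zero, and satisfies $\|b\|_\infty\le2\|\xi\|_\infty$.

**Lemma 3** (Cut Identity). *We have $\mathrm{Cut}(S)/|S|=(k-\bar\xi)/2$. For every $U\subset S$,*
$$\mathrm{Cut}(U)-\frac{|U|}{|S|}\mathrm{Cut}(S)=A(S\setminus U,U)-\tfrac12b(U). \tag{3}$$

*Proof.* The row sums give
$$2\,\mathrm{Cut}(U)=k|U|-A(U,U)+A(S\setminus U,U)+A(S^c,U).$$
Also $\xi(U)=A(U,U)+A(S\setminus U,U)-A(S^c,U)$. Hence $2\,\mathrm{Cut}(U)=k|U|-\xi(U)+2A(S\setminus U,U)$. The case $U=S$ is the first claim, and subtraction gives (3). □

Rigidity therefore follows from the estimate
$$b(U)<2A(S\setminus U,U)\qquad\text{for all }\emptyset\ne U\subsetneq S, \tag{4}$$
together with its counterpart for $S^c$.

**Lemma 4** (Concentration). *Let $S$ be a uniformly random subset of $V$. For $i\in V$, $a\in\mathbb R^n$ and $u>0$,*
$$\mathbb P\big(|\xi_i|>u\sqrt k\big)\le2e^{-cu^2},\qquad\mathbb P\big(|\langle a,Y\rangle|>uk\|a\|_2\big)\le2e^{-cu^2}.$$

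*Proof.* The first bound is Hoeffding's inequality. Since $A_{ii}=0$, the variable $\langle a,Y\rangle$ has mean zero. Flipping $\sigma_j$ changes it by at most $\Lambda k|a_j|+2(A|a|)_j$. Schur's test gives $\|A\|_{2\to2}\le\sqrt\Lambda\,k$, so these differences have $\ell_2$-norm at most $Ck\|a\|_2$. McDiarmid's inequality gives the second bound. □

Call a size $s$ *typical* if $n/2-\sqrt{n\log n}\le s\le n/2$. The smaller side of almost every cut has typical size. By Stirling's formula, a uniformly random subset has any given typical size with probability at least $n^{-3}$. Conditioning on such a size therefore multiplies failure probabilities by at most $n^3$.

**Lemma 5** (Typical Energy and Small Degree). *Let $S$ be uniform among the sets of a given typical size. With probability $1-o(1)$ we have $k/3\le\mathcal C(S)\le2k/3$. If every vertex has at most $\frac13\log n$ neighbors, then $S$ is critical with probability $o(1)$. Both estimates are uniform in the graph and the size.*

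*Proof.* By Lemma 4 and conditioning, $|Y(V)|\le Ck\sqrt{n\log n}$ with probability $1-o(1)$. Lemma 3 gives the first claim.

The weighted degrees have mean $k$ and are at most $\Lambda k$, so at least $n/(4\Lambda)$ of them are at least $3k/4$. Greedily choose $cn/\log^2n$ of these vertices with disjoint closed neighborhoods. Before conditioning, each lies in $S$ and has all its neighbors in $S^c$ with probability at least $n^{-1/2}$, independently of the others. Some such vertex $x$ thus exists except with probability $\exp(-c\sqrt n/\log^2n)$, and this remains $o(1)$ after conditioning. Then
$$\mathrm{Cut}(S\setminus\{x\})\le\mathrm{Cut}(S)-3k/4<\mathcal C(S)(|S|-1),$$
so $S$ is not critical by Lemma 1. □

## 4 Energy Landscape of Nearest Neighbor Graphs

### 4.1 The Freezing Threshold

Fix $d\ge2$, a bi-Lipschitz embedding $\Psi:[0,1]^d\to\mathbb R^N$, and a density $\rho$ on $[0,1]^d$ with $\Lambda^{-1}\le\rho\le\Lambda$. The data are $x_i=\Psi(z_i)$, where the $z_i$ are independent with density $\rho$. No smoothness is assumed, and $\rho$ may have clusters of any fixed contrast.

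Let $A_{ij}\in[\Lambda^{-1},\Lambda]$ if $x_j$ is one of the $k$ nearest neighbors of $x_i$, and let $A_{ij}=0$ otherwise. We require row sums equal to $k$ and put $w=(A+A^{\mathsf T})/2$. The basic example is the $0/1$ neighbor matrix averaged with its transpose.

Each point is among the $k$ nearest neighbors of at most $Ck$ others. To recall why, cover $\mathbb R^N$ by $C$ cones at that point, each of angular diameter less than $60^\circ$. In each cone only the $k$ closest data points can select it. The graph is thus row-normalized, with a larger value of $\Lambda$. Set
$$k_*=(\log n)^{3/2}\quad\text{if }d=2,\qquad\qquad k_*=\log n\quad\text{if }d\ge3.$$

**Theorem 2** (Freezing Threshold). *There are $c,C>0$, depending only on $d,N,\Psi,\Lambda$, with the following properties.*

1. *Suppose $Ck_*\le k<n$. With probability at least $1-e^{-ck}$, the graph is connected and all but a fraction $e^{-ck}$ of its cuts are rigid. The same holds for its bisections.*
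2. *Suppose $k\le ck_*$. The fraction of cuts that are critical, and the fraction of bisections that are critical, tend to zero in probability.*

Combining this with Section 2 describes both the landscape and the algorithms.

**Corollary 1** (Random Starts Are Frozen). *Suppose $k\ge Ck_*$ and $k=o(n)$. Each of the following holds with probability $1-o(1)$.*

1. *For even $n$, the energy has $(1-o(1))\binom n{n/2}$ strict local minima. This asymptotically attains the bound of Lemma 2.*
2. *For even $n$, obtain $f^0$ by centering and normalizing a vector of i.i.d. continuous entries, independent of the data. Both algorithms converge to $f_S$ with $S=\{f^0>0\}$, and*
$$E(f_S)\ge c\,(n/k)^{1/d}\min E.$$
*Among $e^{ck/2}$ independent restarts, every run returns its own initial bisection.*
3. *For $n$ of either parity, start from a uniformly random cut and use the default subgradient. Then neither algorithm moves.*

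### 4.2 Proofs of Lemmas and Theorems

Divide $[0,1]^d$ into $m^d$ congruent cells, indexed by $\Gamma=\{1,\dots,m\}^d$, and put $\kappa=n/m^d$. We identify a region of the cube with the set of indices of the $z_i$ in it. An *up-set* is a region closed under increasing any coordinate.

**Lemma 6** (Cells). *Except with probability $2m^de^{-c\kappa}$, every cell contains between $\kappa/(2\Lambda)$ and $2\Lambda\kappa$ points. On this event, for a constant $0<c_0\le3^{-d}$:*

1. *If $\kappa\le c_0k$, then $A_{ij}\ge\Lambda^{-1}$ for all distinct $i,j$ in the same cell or in cells sharing a face.*
2. *If $\kappa\ge4\Lambda k$, then $\mathrm{Cut}(L)\le Ckn/m$ for every up-set $L$.*

*Proof.* The counts follow from Chernoff's bound.

(1.) Here $|x_i-x_j|\le C/m$. The preimage of the closed ball of this radius about $x_i$ meets a bounded number of cells. The ball therefore contains at most $C\kappa$ points, which is at most $k$ if $c_0$ is small.

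(2.) Every cell has at least $k+1$ points, so every edge joins cells at $\ell_\infty$-distance at most a constant $C_1$ in $\Gamma$. Call a cell *exposed* if it contains a point of $L$ with a neighbor outside $L$. If $Q$ is exposed, every cell with all coordinates larger than those of $Q$ lies in $L$. Hence $Q+j(1,\dots,1)$ is not exposed for $j>C_1$. There are at most $dm^{d-1}$ diagonals, and so at most $Cm^{d-1}$ exposed cells. Each contributes at most $C\kappa k$ to the cut. □

For $R\subset\Gamma$, let $\partial R$ be its edge boundary in $\mathbb Z^d$. Let $\partial_\circ R$ consist of the boundary edges with both ends in $\Gamma$. The scale $k_*$ enters through the next lemma.

**Lemma 7** (Sums over Lattice Sets). *Let $m\ge3$. Put $\ell=(\log m)^{3/4}$ if $d=2$ and $\ell=(\log m)^{1/2}$ if $d\ge3$.*

1. *Every $R\subset\Gamma$ satisfies $|R|\le m|\partial R|$. If $|R|\le m^d/2$, then $|\partial R|\le(d+3)|\partial_\circ R|$.*
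2. *Suppose a random vector $y\in\mathbb R^\Gamma$ satisfies $\mathbb P(|\langle a,y\rangle|>u\|a\|_2)\le2e^{-cu^2}$ for all $a$ and all $u>0$. Then, for each $u>0$, with probability at least $1-2e^{-u^2}$,*
$$|y(R)|\le C(\ell+u)|\partial R|\qquad\text{for all }R\subset\Gamma.$$

*Proof.* See Appendix A. □

*Proof of Theorem 2, part 1.* Take $m=\lceil(n/(c_0k))^{1/d}\rceil$, so that $ck\le\kappa\le c_0k$. Fix data for which the event of Lemma 6 holds. The graph is then connected.

Let $S$ be a uniformly random subset, and let $\eta>0$ be a small constant to be chosen. Constants below do not depend on $\eta$. If $k\ge C\eta^{-2}k_*$, then except with probability $Cne^{-c\eta^2k}$ we have
$$|S\cap Q|\ge ck\ \text{ for every cell }Q,\qquad\|\xi\|_\infty\le\eta k,\qquad|Y(R)|\le\eta k^2|\partial R|\ \text{ for all }R\subset\Gamma. \tag{5}$$
The first bound is Chernoff's, and the second is Lemma 4. For the third, each cell has at most $Ck$ points, so Lemma 4 shows that $y_Q=k^{-3/2}Y(Q)$ satisfies the hypothesis of Lemma 7. We apply that lemma with $u=c\eta\sqrt k$.

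We claim that (5) implies (4). Taking $R=\Gamma$ gives $|\bar\xi|\le C\eta k/m$. By Lemma 7, a set $R$ of cells contains at most $Ckm|\partial R|$ points. Hence $|b(R)|\le C\eta k^2|\partial R|$. Since $b(V)=0$, we may apply this to the smaller of $R$ and $\Gamma\setminus R$, which gives
$$|b(R)|\le C\eta k^2|\partial_\circ R|\qquad\text{for all }R\subset\Gamma. \tag{6}$$

Now let $\emptyset\ne U\subsetneq S$ and $\alpha=A(S\setminus U,U)$. Let $R$ consist of the cells $Q$ in which $U$ contains at least half of $S\cap Q$. By Lemma 6, the pairs inside a cell $Q$ contribute at least
$$ck\min\big(|U\cap Q|,\ |(S\setminus U)\cap Q|\big)$$
to $\alpha$. Each edge of $\partial_\circ R$ contributes at least $ck^2$. Therefore
$$|U\triangle(S\cap R)|\le C\alpha/k,\qquad|\partial_\circ R|\le C\alpha/k^2. \tag{7}$$
If $\alpha=0$, then $R$ would be $\emptyset$ or $\Gamma$, and $U$ would be $\emptyset$ or $S$. So $\alpha>0$. From (5), (6) and (7),
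$$|b(U)|\le|b(R)|+2\eta k\,|U\triangle(S\cap R)|\le C\eta\alpha<2\alpha$$
once $\eta$ is small enough. This is (4).

The same argument applies to $S^c$, and conditioning gives the statement for bisections. As $k\ge C\log n$, all polynomial factors in the failure probabilities are absorbed into $e^{-ck}$. □

For the converse in the plane we use the lower bound for upward matching [20, 19]. Take two independent samples of $q$ uniform points in the unit square. Allow a point of the first sample to be matched only to a point of the second lying to its upper right. With probability tending to one, a maximum matching leaves at least $c\sqrt q(\log q)^{3/4}$ points of the first sample unmatched. By the deficiency form of Hall's theorem, some up-set then contains at least that many more points of the first sample than of the second.

*Proof of Theorem 2, part 2.* Let $S$ be uniform among the sets of a typical size, independently of the data. By Markov's inequality, it suffices to show that $S$ is critical with probability $o(1)$, uniformly in the size. For $d\ge3$ this is Lemma 5.

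Let $d=2$ and $k\le\delta k_*$ for a small constant $\delta$. Apply Lemma 6 with $m=\lfloor(n/(4\Lambda\delta k_*))^{1/2}\rfloor$. With probability $1-o(1)$,
$$\mathrm{Cut}(L)\le Ck\sqrt{\delta nk_*}\qquad\text{for every up-set }L. \tag{8}$$

Write $\rho$ as a mixture of the uniform density, with weight $\Lambda^{-1}$, and one other density. Condition on $S$ and on the component from which each point is drawn. With probability $1-o(1)$, both $S$ and $S^c$ contain at least $q=\lfloor n/(4\Lambda)\rfloor$ uniform points, and each component is equally represented in $S$ and $S^c$ up to $O(\sqrt{n\log n})$.

Apply the matching bound to the first $q$ uniform points of $S$ and of $S^c$. This gives an up-set $L$, depending only on those $2q$ points, for which they contribute at least $c\sqrt{nk_*}$ to $\sigma(L)$. Given $L$, the contribution of the remaining points has mean $O(\sqrt{n\log n})$ and variance at most $n$. Since $\log n=o(k_*)$, we have $\sigma(L)\ge c\sqrt{nk_*}$ with probability $1-o(1)$.

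Lemma 5 gives $\mathcal C(S)\ge k/3$ with probability $1-o(1)$. For small $\delta$, (8) now yields $\mathrm{Cut}(L)<\mathcal C(S)\sigma(L)$. So $S$ is not critical, by Lemma 1. □

*Proof of Corollary 1.* In part 2, the set $\{f^0>0\}$ is a uniform bisection independent of the data. Everything except the energy ratio thus follows from Theorems 1 and 2, Lemmas 1 and 2, and a union bound over restarts.

For the ratio, Lemma 5 gives $E(f_S)\ge k/3$. Apply Lemma 6 with $m=\lfloor(n/(4\Lambda k))^{1/d}\rfloor$ to the half of the cube where the first coordinate exceeds $1/2$. With probability $1-o(1)$ both halves contain at least $cn$ points, so $\min E\le Ck/m$. □

## 5 Energy Landscape of Regular Graphs

### 5.1 An Isoperimetric Criterion

We now drop all geometric assumptions. Let $G$ be a simple $k$-regular graph with unit weights, and let $A=w$ be its adjacency matrix.

**Definition 3** (Two-Dimensional Isoperimetric Constant). *Set*
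$$\iota=\min_{k/2\le|U|\le n/2}\frac{\mathrm{Cut}(U)}{k\sqrt{|U|}}.$$

Taking $|U|=\lceil k/2\rceil$ shows that $\iota\le\sqrt k$. Sets with $|U|<k/2$ automatically satisfy $\mathrm{Cut}(U)\ge k|U|/2$. In particular, $G$ is connected if $\iota>0$.

**Theorem 3** (Freezing on Regular Graphs). *There is an absolute constant $C$ with the following properties.*

1. *If $\iota\ge C(\log n)^{3/2}$, then all but a fraction $1/n$ of the cuts, and of the bisections, are rigid.*
2. *Along any sequence of regular graphs with $n\to\infty$ and $\iota\to0$, the fraction of bisections that are critical tends to zero.*

### 5.2 Proofs of Lemmas and Theorems

There are no cells to round to, so we need a substitute for (7). The next lemma says that a random half of $G$ preserves every cut up to a constant factor. Its proof exposes a thinner sample first, a device used to study connectivity under vertex sampling [4, 7]. It also uses the cut counting theorem [14]: in a weighted graph on at most $n$ vertices with minimum cut $\mu>0$, at most $n^{2j}$ bipartitions have weight at most $j\mu$, for each integer $j\ge1$.

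**Lemma 8** (Extension from a Random Half). *Suppose $\iota\ge C(\log n)^{3/2}$, and let $S$ be a uniformly random subset. With probability at least $1-n^{-8}$, every $U\subset S$ admits a function $f:V\to[0,1]$ with*
$$f=\chi_U\ \text{ on }S\qquad\text{and}\qquad T(f)\le246\,A(S\setminus U,U).$$

*Proof.* Put $r=40\log n$. We have $k\ge\iota^2\ge C^2\log^3n$, so $r\le k/4$. Form $P\subset S$ by keeping each vertex independently with probability $2r/k$. Write $N(i)$ for the neighborhood of $i$, and call $P$ *good* if $1\le|N(i)\cap P|\le2r$ for all $i$. By Chernoff's bound this fails with probability at most $2n^{-12}$.

For good $P$ and $J\subset P$, define
$$f_J(i)=\frac{|N(i)\cap J|}{|N(i)\cap P|},\qquad D(s,t)=s(1-t)+t(1-s),\qquad\Phi(J)=\sum_{\text{edges }ij}D\big(f_J(i),f_J(j)\big).$$
Let $\Phi_S(J)$ be the same sum over the edges inside $S$. On $[0,1]^2$, the function $D$ is $1$-Lipschitz in each variable and is at least both $|s-t|$ and $\min(s,1-s)$.

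The term for $ij$ is the probability that $J$ separates independent uniform elements of $N(i)\cap P$ and $N(j)\cap P$. Hence $\Phi$ is the cut function of a weighted graph on $P$.

*Step 1: this graph has a large minimum cut $\mu$.* Let $\emptyset\ne J\subsetneq P$ and $R=\{f_J\ge1/2\}$. Each edge leaving $R$ contributes at least $1/2$ to $\Phi(J)$. If $|R|,|R^c|\ge k/2$, this gives $\Phi(J)\ge\iota k^{3/2}/3$.

If $|R|<k/2$, a vertex of $J$ has at least $k/2$ neighbors $i\notin R$, and these satisfy $1/(2r)\le f_J(i)<1/2$. At least $k^2/4$ edges meet these neighbors, so $\Phi(J)\ge k^2/(8r)$. If $|R^c|<k/2$, use a vertex of $P\setminus J$ in the same way. For $C$ large, it follows that $\mu\ge10^4k\log n$.

*Step 2: $S$ retains a fixed share of every cut of this graph.* Given a good $P$, the other vertices lie in $S$ independently with probability at least $1/3$. So $\Phi_S(J)$ has conditional mean at least $\Phi(J)/9$. Changing whether $i\in S$ alters $\Phi_S(J)$ by at most
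$$\delta_i=\sum_{j\in N(i)}D\big(f_J(i),f_J(j)\big)\le k,$$
and $\sum_i\delta_i^2\le2k\Phi(J)$. McDiarmid's inequality gives
$$\mathbb P\big(\Phi_S(J)<\Phi(J)/18\ \big|\ P\big)\le e^{-\Phi(J)/(324k)}.$$
Group the sets $J$ according to $j\mu\le\Phi(J)<(j+1)\mu$. By cut counting, the total failure probability is at most $\sum_{j\ge1}2n^{2j+2}n^{-30j}$. Thus the event
$$\mathcal E=\{P\text{ is good, and }\Phi(J)\le18\,\Phi_S(J)\text{ for all }J\subset P\}$$
has probability at least $1-n^{-10}$.

*Step 3: choosing $P$ to suit $U$.* By the inequalities of Markov and Chernoff, with probability at least $1-n^{-8}$ the set $S$ satisfies
$$\mathbb P(\mathcal E\mid S)\ge3/4\qquad\text{and}\qquad|N(i)\cap S|\ge k/3\ \text{ for all }i.$$
Fix such an $S$ and any $U\subset S$. Put $\alpha=A(S\setminus U,U)$ and $J=U\cap P$, and let
$$Z=\sum_{i\in S}|f_J(i)-\chi_U(i)|,$$
omitting terms with $N(i)\cap P=\emptyset$.

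Given its size, $N(i)\cap P$ is a uniform subset of $N(i)\cap S$. The mean of the $i$-th term is therefore at most the fraction of $N(i)\cap S$ that $U$ separates from $i$. Summing gives $\mathbb E[Z\mid S]\le6\alpha/k$. So $Z\le12\alpha/k$ with conditional probability at least $1/2$, and some $P$ satisfies both this bound and $\mathcal E$. For this $P$,
$$T(f_J)\le\Phi(J)\le18\,\Phi_S(J)\le18(\alpha+kZ)\le234\,\alpha.$$
Replacing $f_J$ by $\chi_U$ on $S$ adds at most $kZ\le12\alpha$ to the total variation. □

We also use Räcke's theorem [18]. It provides, for any connected $G$, a convex combination of trees with leaf set $V$. Tree nodes are mapped to vertices of $G$, with leaves mapped to themselves. Each tree edge is mapped to a path joining the images of its ends, and carries load $\mathrm{Cut}(U)$, where $U$ is the set of leaves on one side of it. The conclusion is that the average total load on each edge of $G$ is at most $C\log n$.

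By Carathéodory's theorem $n^2$ trees suffice, so their edges define a family $\mathcal F$ of at most $2n^3$ cuts. Summing by parts on each tree and averaging, we obtain for all $f$ and all $b$ with $b(V)=0$
$$|\langle b,f\rangle|\le C\log n\cdot T(f)\cdot\max_{U\in\mathcal F}\frac{|b(U)|}{\mathrm{Cut}(U)}. \tag{9}$$
We may assume that $|U|\le n/2$ for all $U\in\mathcal F$.

*Proof of Theorem 3.* (1.) Let $S$ be a uniformly random subset. By Lemma 4, with probability at least $1-n^{-8}$ we have $|S|\ge n/3$ and
$$\|\xi\|_\infty\le C\sqrt{k\log n},\qquad|Y(U)|\le Ck\sqrt{|U|\log n}\quad\text{for all }U\in\mathcal F\cup\{V\}.$$
In particular $|\bar\xi|\le Ck\sqrt{\log n/n}$. For $U\in\mathcal F$ with $|U|\ge k/2$, this gives $|b(U)|\le Ck\sqrt{|U|\log n}$. For $|U|<k/2$, we use $|b(U)|\le C|U|\sqrt{k\log n}$ and $\mathrm{Cut}(U)\ge k|U|/2$. Since $\iota\le\sqrt k$, both cases yield
$$\frac{|b(U)|}{\mathrm{Cut}(U)}\le\frac{C\sqrt{\log n}}\iota.$$

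Now take any $\emptyset\ne U\subsetneq S$, and let $f$ be its extension from Lemma 8. The function $f$ is not constant and $G$ is connected, so $A(S\setminus U,U)>0$. By (9),
$$|b(U)|=|\langle b,f\rangle|\le\frac{C(\log n)^{3/2}}\iota\,A(S\setminus U,U).$$
This implies (4) when the constant in the hypothesis is large. The same holds for $S^c$. The total failure probability is at most $4n^{-8}$, and it is below $1/n$ after conditioning on $|S|=n/2$.

(2.) By Lemma 5 we may assume $k>\frac13\log n$. Let $U$ attain $\iota$, so that $|U|\to\infty$. If a bisection $S$ is critical and $\mathcal C(S)\ge k/3$, then Lemma 1 applied to $U$ and $U^c$ gives
$$|\sigma(U)|\le3\iota\sqrt{|U|}.$$
For a uniform bisection, $|S\cap U|$ is hypergeometric with variance at least $|U|/8$. By the central limit theorem, the displayed event has probability $o(1)$. □

## 6 Examples and Scope

In the complete graph every cut is rigid, so the bound of Lemma 2 is attained for even $n$. This is harmless, because every bisection is optimal. Corollary 1 gives asymptotically the same count on graphs of polylogarithmic degree, where almost all of these minima miss the optimum by a polynomial factor.

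Next consider a $k$-regular graph made of two equal clusters $V_1,V_2$, with $k\ge C_\beta\log^3n$. Suppose that, within each cluster, every set $U$ of at most half its vertices has at least $\beta k|U|$ outgoing edges. Let $\varphi=\mathcal C(V_1)/k$ be the conductance of the planted cut. Then
$$c_\beta\min(\sqrt k,\ \varphi\sqrt n)\le\iota\le\varphi\sqrt n.$$
The upper bound comes from $U=V_1$. For the lower bound, a set containing at most half of each cluster has $\mathrm{Cut}(U)\ge\beta k|U|$. Any other set with $|U|\le n/2$ contains more than half of exactly one cluster, say $V_1$. With $t=|U\triangle V_1|$,
$$\mathrm{Cut}(U)\ge\max\big(\beta kt,\ \mathrm{Cut}(V_1)-kt\big)\ge\frac\beta{1+\beta}\,\mathrm{Cut}(V_1).$$
By Theorems 1 and 3, a random start is frozen whenever $\varphi\ge C_\beta(\log n)^{3/2}/\sqrt n$. The algorithms thus miss the two clusters even when a polynomially small fraction of the edges joins them.

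Our results concern exact iterations from starts that ignore the data. They do not apply to the spectral initialization also used in [12]. Row normalization is needed for identity (3), and the experiments in [3] use unnormalized weights with $k=5$ or $10$, so they lie outside these theorems. For odd $n$ we have treated random cuts as starting points, but not random real vectors. Finally, Theorem 2 is sharp up to constants, while the best power of $\log n$ in Theorem 3 remains open.

## A Proof of Lemma 7

(1.) Each line of $\Gamma$ in the first coordinate direction that meets $R$ contributes an edge to $\partial R$. This gives $|R|\le m|\partial R|$.

Suppose $|R|\le m^d/2$. Join each point of $R$ to each point of $\Gamma\setminus R$ by correcting the coordinates in order. Every such path leaves $R$, and each directed edge is used by at most $m^{d+1}/4$ paths. Hence $|\partial_\circ R|\ge2|R|/m$.

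An axis-parallel line meeting $R$ carries at most two edges of $\partial R\setminus\partial_\circ R$. It either carries an edge of $\partial_\circ R$ or lies in $R$, and at most $d|R|/m$ lines lie in $R$. So $|\partial R|\le3|\partial_\circ R|+2d|R|/m\le(d+3)|\partial_\circ R|$.

(2.) Let $g\in\mathbb R^\Gamma$ be a standard Gaussian vector. We first show that
$$\mathbb E\max_{\emptyset\ne R\subset\Gamma}\frac{|g(R)|}{|\partial R|}\le C\ell. \tag{10}$$
For $d=2$ and connected $R$, this is [9, Proposition 2.2 and equation (11)], which goes back to Talagrand's proof of the Leighton–Shor theorem [16]. It extends to all $R$ because $g(R)$ and $|\partial R|$ are additive over components.

For $d\ge3$, transience of $\mathbb Z^d$ gives a unit flow $\vartheta$ from the origin to infinity with $\sum_e\vartheta(e)^2<\infty$ [17, Chapter 2]. The flow $\zeta(e)=\sum_{x\in\Gamma}g_x\vartheta(e-x)$ has divergence $g$, and its values are centered Gaussians of bounded variance. Thus $|g(R)|\le|\partial R|\max_e|\zeta(e)|$, where $e$ ranges over the at most $2dm^d$ edges meeting $\Gamma$. This maximum has mean at most $C\sqrt{\log m}$, which proves (10).

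We now use Talagrand's comparison theorem in tail form [22, Theorems 8.5.5 and 8.6.1]. For $y$ as in the lemma and any finite subset $\mathcal T$ of the unit ball, it gives
$$\max_{a\in\mathcal T}|\langle a,y\rangle|\le C\Big(\mathbb E\max_{a\in\mathcal T}|\langle a,g\rangle|+u\Big)$$
with probability at least $1-2e^{-u^2}$. The lattice isoperimetric inequality gives $|\partial R|\ge|R|^{(d-1)/d}\ge|R|^{1/2}$. We may therefore take $\mathcal T=\{\chi_R/|\partial R|:R\ne\emptyset\}$ and apply (10). □

## References

[1] R. Andersen and K. Lang. An algorithm for improving graph partitions. In *SODA*, 2008.

[2] M. Benning and M. Burger. Ground states and singular vectors of convex variational regularization methods. *Methods and Applications of Analysis*, 20, 2013.

[3] X. Bresson, T. Laurent, D. Uminsky, and J. H. von Brecht. Convergence and energy landscape for Cheeger cut clustering. In *NIPS*, 2012. Numbering follows the version with proofs.

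[4] K. Censor-Hillel, M. Ghaffari, and F. Kuhn. A new perspective on vertex connectivity. In *SODA*, 2014.

[5] K. C. Chang. Spectrum of the 1-Laplacian and Cheeger's constant on graphs. *Journal of Graph Theory*, 81, 2016.

[6] K. C. Chang, S. Shao, and D. Zhang. The 1-Laplacian Cheeger cut: theory and algorithms. arXiv:1603.01687.

[7] M. Christoph, Z. Hunter, and B. Sudakov. Thinning and sprinkling: from robust sampling to almost Hamiltonicity. arXiv:2609.30165.

[8] P. Deidda, F. Tudisco, and D. Zhang. Nonlinear spectral graph theory. arXiv:2504.03566.

[9] J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Mathematical Journal*, 172, 2023. Numbering follows arXiv:2011.08768.

[10] N. García Trillos. Variational limits of $k$-NN graph-based functionals on data clouds. *SIAM Journal on Mathematics of Data Science*, 1, 2019.

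[11] N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent, and X. Bresson. Consistency of Cheeger and ratio graph cuts. *Journal of Machine Learning Research*, 17, 2016.

[12] M. Hein and T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. In *NIPS*, 2010.

[13] A. Jafari. Circular flows and bisections of random regular graphs. arXiv:2611.03763.

[14] D. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43, 1996.

[15] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

[16] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

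[17] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[18] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[19] W. T. Rhee and M. Talagrand. Exact bounds for the stochastic upward matching problem. *Transactions of the American Mathematical Society*, 307:109–125, 1988.

[20] P. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6, 1986.

[21] A. Szlam and X. Bresson. Total variation and Cheeger cuts. In *ICML*, 2010.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.
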